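# Robust Unsupervised Learning via L-Statistics: Oracle Inequalities and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Maurer, Parletta, Paudice and Pontil showed that minimizing an L-statistic of the losses on perturbed data gives a model with small reconstruction error on the unperturbed distribution. Their theorem assumes that all bad models are poorly concentrated at every small scale. We remove this assumption and prove an explicit oracle inequality, which holds for general model classes and allows a majority of outliers. For k-means with effective contamination $\varepsilon$ and cluster masses at least $p$, it gives a relative excess error of order $(\varepsilon/p)^{1/3}$. We show that no weight function improves this exponent. We then show that a penalty on small clusters does. From $n$ points, the penalized method has relative excess error of order $\sqrt{(\varepsilon+(\ln^3 n+\ln(1/\eta))/n)/p}$ with probability $1-\eta$. It needs only two moments and no knowledge of $p$, and the bound contains neither $k$ nor the dimension. Apart from the term $\ln^3 n$, this rate is minimax optimal.

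## 1 Introduction

A robust learning method is trained on contaminated data and judged on clean data. Maurer, Parletta, Paudice and Pontil [14] proposed a general method of this kind for unsupervised learning: rank the losses of a model, and minimize a weighted average that discounts the large ones. Their main result, [14, Theorem 1], states that the minimizer is within $\delta$ of a reference model in clean reconstruction error.

In that theorem $\delta$ is supplied by the hypothesis, called Assumption A, which compares every model of excess error above $\delta$ with the reference model. The theorem does not say how $\delta$ depends on the contamination. Moreover, for k-means with a continuous density, we will see that it never certifies an error below that of a single center.

Our contributions are the following.

- An oracle inequality for the method of [14] without Assumption A (Theorem 2). The perturbation is arbitrary, and it enters the bound only through the part of it that one model can fit cheaply.
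- The worst-case rate of that method for k-means. The relative excess error is of order $(\varepsilon/p)^{1/3}$, and no choice of weights does better (Corollary 3 and Theorem 4).
- A penalized L-statistic that attains $(\varepsilon/p)^{1/2}$, with a dimension-free finite-sample bound and a nearly matching lower bound for all learners (Theorems 6 and 7).

Sections 2 and 3 describe the problem and the methods. Section 4 treats distributions and Section 5 treats samples. The proofs are in the supplementary material.

**Previous Work.** With a hard threshold, the k-means version of the method is the trimmed k-means of Cuesta-Albertos, Gordaliza and Matrán [7]. Brécheteau, Fischer and Levrard [4] bound its excess *trimmed* error and relate its breakdown point to the smallest cluster. We bound the full error on the clean distribution. Maximum bias curves of related regression estimators are computed in [1]. The quantity $\kappa$ in Section 4 is a variant of the resilience conditions of Steinhardt, Charikar and Valiant [17], imposed on the reconstructions rather than on the data.

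The closest finite-sample result is due to Klochkov, Kroshnin and Zhivotovskiy [10, Theorem 3.1]. For uncontaminated data and known $p$, their median-of-means estimator has excess k-means error at most a constant times
$$
\mathbb E\|X-\mathbb EX\|^2\left(\ln^2 n\sqrt{\frac{k}{np}}+\sqrt{\frac{\ln(1/\eta)}{np}}\right).\tag{1}
$$
They also give a dimension-dependent version without the factor $\ln^2 n$, a weaker bound for unknown $p$, and a lower bound of order $(np)^{-1/2}$. They leave the optimal dependence on the other parameters open. Theorem 6 replaces the total variance in (1) by the optimal k-means error, which can be arbitrarily smaller. It also removes the factor $\sqrt{k\ln n}$, does not need $p$, and allows contamination. The idea of requiring many points in each cluster is taken from [10]; see also [2]. Truncation as a tool for analyzing trimmed means is used in [13, 15].

For uncontaminated distributions on the unit ball, the minimax additive rate is determined in [18]. Large-cluster conditions are also used to study uniform sampling [5, 8] and to approximate the trimmed cost within a constant factor [9].

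## 2 Unsupervised Learning

We keep the notation of [14]. The model class $\mathcal S$ consists of nonempty compact sets or of subspaces of $\mathbb R^d$, and $d_S(x)=\min_{y\in S}\|x-y\|^2$. If $X\sim\mu$, then $\mu_S$ is the law of $d_S(X)$. A law $\rho$ on $[0,\infty)$ has distribution function $F_\rho$, quantile function $Q_\rho$ and mean $\Phi(\rho)$. Thus $\Phi(\mu_S)$ is the reconstruction error. In k-means, $\mathcal S$ consists of the sets with at most $k$ points. In principal subspace analysis (PSA), it consists of the $k$-dimensional subspaces.

The unperturbed distribution $\mu^*$ has a finite second moment. We fix a reference model $S_0\in\mathcal S$, for instance an optimal one, and write
$$
d_0=d_{S_0},\qquad \sigma^2=\Phi(\mu^*_{S_0}).
$$
We assume $\sigma>0$. Let $\pi(x)$ be a measurably chosen nearest point to $x$ in $S_0$, and let $h_S(x)=\sqrt{d_S(\pi(x))}$. By the triangle inequality,
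$$
\sqrt{d_S}\le\sqrt{d_0}+h_S,\qquad h_S\le\sqrt{d_0}+\sqrt{d_S}.\tag{2}
$$
In k-means, the cell of $c\in S_0$ has mass $p_c=\mu^*\{\pi=c\}$. We call $S_0$ *$p$-balanced* if $p_c\ge p$ for all $c\in S_0$.

## 3 Proposed Method

The observed distribution is $\mu=(1-\lambda)\mu^*+\lambda\nu$, where $0\le\lambda<1$ and $\nu$ is arbitrary. A *weight function* is a bounded nonincreasing $W:[0,1]\to[0,\infty)$, normalized to have integral one. The method of [14] returns a minimizer $S^\dagger$ of $\Phi_W(\mu_S)$, where
$$
\Phi_W(\rho)=\int_0^1Q_\rho(u)W(u)\,du .
$$
This agrees with the definition in the appendix of [14], also when $\rho$ has atoms. We write $\Phi_\zeta$ for the hard threshold $W=\zeta^{-1}1_{[0,\zeta]}$. Extend $W$ by zero beyond $1$. Then $\omega_W(d\zeta)=-\zeta\,dW(\zeta)$ is a probability measure on $(0,1]$, and Fubini's theorem gives
$$
\Phi_W=\int\Phi_\zeta\,\omega_W(d\zeta).\tag{3}
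$$

For k-means we also introduce a penalized method, with integer parameters $m$ and $\ell$. A *configuration* consists of a model $S$, a set $I$ of $m$ observations, and an assignment $g:I\to S$. Repeated observations count as distinct. Let $n_{\min}=\min_{s\in S}|g^{-1}(s)|$. Among the configurations with $n_{\min}\ge A^2\ell$, we minimize
$$
\left(1+A\sqrt{\frac{\ell}{n_{\min}}}\right)\sum_{x\in I}\|x-g(x)\|^2,\tag{4}
$$
and we call the resulting model $\tilde S$. Here $A$ is an absolute constant, fixed in the proof of Theorem 6. The minimum is attained, because there are finitely many groupings and the best center of a group is its mean. Setting $A=0$ would give the hard-threshold L-statistic.

We address three questions.

1. How large can the clean error of $S^\dagger$ be without Assumption A?
2. Can a good choice of $W$ make $S^\dagger$ minimax optimal?
3. What can be achieved from a finite contaminated sample?

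## 4 Resilience to Perturbations

Assumption A of [14] asks for $\delta,r^*>0$ and $\beta\in(0,1-\lambda)$ such that
$$
\Phi(\mu^*_S)>\sigma^2+\delta\quad\Longrightarrow\quad F_{\mu_S}(r)<\beta F_{\mu^*_{S_0}}(r)\ \text{ for all }r\in[0,r^*].
$$
If $W$ vanishes on $[F_{\mu_{S_0}}(r^*),1]$, then [14, Theorem 1] gives $\Phi(\mu^*_S)\le\sigma^2+\delta$ for minimizers and near-minimizers $S$ of $\Phi_W(\mu_S)$. We begin with a limitation of this statement.

**Proposition 1.** *In k-means, suppose that $\mu^*$ has a continuous density and that Assumption A holds. Then $\sigma^2+\delta\ge\mathbb E_{\mu^*}\|X-\mathbb EX\|^2$.*

This is so however well the clusters are separated and however small $\lambda$ is. We therefore replace the assumption by two quantities that are always defined.

The first describes the perturbation. Let $N=\frac{\lambda}{1-\lambda}\nu$, and let $\varphi$ range over measurable functions $\mathbb R^d\to[0,1]$. The *effective contamination* at cost $B$ is
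$$
\varepsilon(B)=\sup\Big\{\int\varphi\,dN:\ \int\varphi\,d_S\,dN\le B\text{ for some }S\in\mathcal S\Big\}.
$$
By Markov's inequality, for every $r>0$,
$$
\varepsilon(B)\le\min\Big\{\frac{\lambda}{1-\lambda},\ \frac{\lambda}{1-\lambda}\sup_{S}F_{\nu_S}(r)+\frac Br\Big\}.\tag{5}
$$

The second describes the clean reconstructions. Let $\kappa(t)$ be the least $\kappa\ge0$ such that
$$
\int\varphi\,h_S^2\,d\mu^*\le\kappa^2\int(1-\varphi)\,h_S^2\,d\mu^*
$$
for all $S\in\mathcal S$ and all $\varphi$ with $\int\varphi\,d\mu^*\le t$. If there is no such number, put $\kappa(t)=\infty$. In k-means, $h_S$ is constant on each cell, so a $p$-balanced $S_0$ satisfies
$$
\kappa(t)^2\le\frac{t}{p-t}\qquad(t<p).\tag{6}
$$

**Theorem 2.** *Let $\mathcal S$, $\nu$ and $\lambda<1$ be arbitrary, and let $\Delta\ge0$.*

*(i) Let $\zeta=(1-\lambda)(1-\tau)$ with $\tau\ge0$. Let $\varepsilon>0$ satisfy $\varepsilon\ge\varepsilon(\sigma^2+\Delta)$ and $\tau+\varepsilon<1$. Then every $S\in\mathcal S$ with $\Phi_\zeta(\mu_S)-\Phi_\zeta(\mu_{S_0})\le\Delta$ satisfies*
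$$
\Phi(\mu^*_S)\le\big(1+2\kappa(\tau+\varepsilon)\big)^2(\sigma^2+\Delta)+\frac{\varepsilon}{\tau+\varepsilon}\,\sigma^2 .
$$

*(ii) More generally, let $W$ be a weight function that vanishes on $(1-\lambda,1]$. Let $0\le\tau\le\tau'$, and suppose that $\omega_W$ gives mass $w>0$ to $[(1-\lambda)(1-\tau'),(1-\lambda)(1-\tau)]$. Put $B=(\sigma^2+\Delta)/w$, and let $\varepsilon>0$ satisfy $\varepsilon\ge\varepsilon(B)$ and $\tau'+\varepsilon<1$. Then every $S\in\mathcal S$ with $\Phi_W(\mu_S)-\Phi_W(\mu_{S_0})\le\Delta$ satisfies*
$$
\Phi(\mu^*_S)\le\big(1+2\kappa(\tau'+\varepsilon)\big)^2B+\frac{\varepsilon}{\tau+\varepsilon}\,\sigma^2 .
$$

*In particular, these bounds hold for $S^\dagger$ with $\Delta=0$.*

**Corollary 3.** *In k-means, let $S_0$ be $p$-balanced, and let $\varepsilon>0$ satisfy $\varepsilon\ge\varepsilon(\sigma^2)$. The choice $\varepsilon=\lambda/(1-\lambda)$ is allowed for every $\nu$ when $\lambda>0$.*

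*(i) If $\varepsilon<p$, the threshold $\zeta=1-\lambda$ gives $\Phi(\mu^*_{S^\dagger})\le\big[\big(1+2\sqrt{\varepsilon/(p-\varepsilon)}\big)^2+1\big]\sigma^2$.*

*(ii) If $\varepsilon\le p/8$, the threshold with $\tau=\varepsilon^{2/3}p^{1/3}-\varepsilon$ gives $\Phi(\mu^*_{S^\dagger})\le\big(1+9(\varepsilon/p)^{1/3}\big)\sigma^2$.*

The cube root cannot be avoided by changing the weights.

**Theorem 4.** *Let $k=2$, $p\le1/4$ and $0<\lambda\le p/4096$. For every weight function $W$ there are $d$, $\mu^*$ and $\nu$ such that the optimal model $S_0$ for $\mu^*$ is $p$-balanced and some minimizer $S^\dagger$ of $\Phi_W(\mu_S)$ satisfies*
$$
\Phi(\mu^*_{S^\dagger})\ge\Big(1+\tfrac1{64}(\lambda/p)^{1/3}\Big)\sigma^2 .
$$

We add four comments.

1. *Outliers may be the majority.* Fix $k$, $p$, any $\lambda<1$ and any atomless $\nu$. In k-means, $\sup_SF_{\nu_S}(r)\to0$ as $r\to0$. By (5), $\varepsilon(\sigma^2)\to0$ as $\sigma\to0$. So the factor in Corollary 3(ii) tends to one as the clusters become tighter.

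2. *No method can relax the condition $\varepsilon<p$.* Let $k=2$, $p\le1/2$, and let $U_x$ be uniform on $[x-1,x+1]$. The two choices $\mu^*=(1-p)U_0+pU_{\pm T}$, $N=pU_{\mp T}$ give the same $\mu$, with $\lambda/(1-\lambda)=p$. Both have optimal error $1/3$ for large $T$. Any two centers have error at least of order $pT^2$ under one of them.

3. *Subspaces.* In PSA, $h_S^2(X)$ is a sum of squares of linear forms in $Y=\pi(X)$. Suppose that $\mathbb E\langle v,Y\rangle^4\le K(\mathbb E\langle v,Y\rangle^2)^2$ for all $v$. Cauchy–Schwarz gives $\kappa(t)^2\le\sqrt{Kt}/(1-\sqrt{Kt})$ for $Kt<1$. Taking $K(\tau+\varepsilon)=(K\varepsilon)^{4/5}$ gives the factor $1+O((K\varepsilon)^{1/5})$ as $K\varepsilon\to0$. The residual $X-Y$ needs only a second moment.

4. *When Assumption A does hold.* It may postulate a smaller $\delta$ than Theorem 2 provides, so the two theorems are not nested. In that situation one averaged inequality per bad model already suffices. Put $F_0=F_{\mu_{S_0}}$, $\alpha=\beta/(1-\lambda)$ and $\mathrm{IF}_{\max}=\int W(F_0)F_0\,dr$, assumed positive. Assumption A implies $\int W(F_0)F_{\mu_S}\,dr<\alpha\,\mathrm{IF}_{\max}$ for every bad $S$. Since $K_W(t)=\int_0^tW$ is concave, this inequality alone gives the margin in [14, Theorem 1]:
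$$
\Phi_W(\mu_S)-\Phi_W(\mu_{S_0})=\int\big(K_W(F_0)-K_W(F_{\mu_S})\big)dr\ge\int W(F_0)(F_0-F_{\mu_S})\,dr>(1-\alpha)\mathrm{IF}_{\max}.
$$

## 5 Generalization Analysis

Theorem 2 extends to samples without the bounded support required in [14]. Let $\hat\mu$ be the empirical measure of $n$ independent draws from $\mu$.

**Proposition 5.** *Let $\hat S$ minimize $\Phi_\zeta(\hat\mu_S)$, where $\zeta=(1-\lambda)(1-\tau)$. Let $\varepsilon\ge\varepsilon(\sigma^2)$, $0<u\le\tau$ and $s=\tau+\varepsilon+u<1$. On the event $\sup_{S,r}|F_{\hat\mu_S}(r)-F_{\mu_S}(r)|\le(1-\lambda)u$,*
$$
\Phi(\mu^*_{\hat S})\le\Big(\big(1+2\kappa(s)\big)^2+\frac{\varepsilon+2u}{s}\Big)\sigma^2 .
$$

The probability of this event is controlled by the VC dimension of the sets $\{d_S\le r\}$. For k-means, the penalized method avoids both the dimension and the cube root, and it does so against a stronger adversary.

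Let $X_1,\dots,X_n$ be independent draws from $\mu^*$. An adversary inspects them, deletes at most $\varepsilon n$ of them, and inserts any finite number of outliers. The outliers must satisfy the sample version of $\varepsilon(6\sigma^2)\le\varepsilon$.

**Assumption B.** If a set $O$ of outliers satisfies $\sum_{x\in O}d_S(x)\le6n\sigma^2$ for some $S\in\mathcal S$, then $|O|\le\varepsilon n$.

This holds automatically in the usual model, in which at most $\varepsilon n$ points are replaced arbitrarily.

**Theorem 6.** *There are absolute constants $A$ and $C$ with the following property. In k-means, let $S_0$ be $p$-balanced, let $n\ge3$ and $\eta\in(0,1)$, and suppose that*
$$
\ell\ge\varepsilon n+C\big(\ln^3n+\ln(1/\eta)\big),\qquad n-9\ell\le m\le n-4\ell,\qquad np\ge C\ell .
$$
*With probability at least $1-\eta$, for every such perturbation satisfying Assumption B,*
$$
\Phi(\mu^*_{\tilde S})\le\Big(1+C\sqrt{\frac{\ell}{np}}\Big)\Phi(\mu^*_{S_0}).
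$$

**Theorem 7.** *Let $k\ge2$, $p\le1/(k+2)$, $\eta\le1/8$, and suppose that $\xi=\varepsilon+\ln(1/\eta)/n$ is at most $p/128$. For every learner there are a distribution $\mu^*$ on $\mathbb R$ with a $p$-balanced optimal model $S_0$, and an adversary who replaces at most $\varepsilon n$ points, such that with probability at least $2\eta$ the output $S$ satisfies*
$$
\Phi(\mu^*_S)\ge\Big(1+\tfrac1{12}\sqrt{\xi/p}\Big)\Phi(\mu^*_{S_0}).
$$

Two consequences follow.

1. With the smallest permitted $\ell$, Theorem 6 gives a relative excess error of order
$$
\sqrt{\frac{\varepsilon}{p}}+\sqrt{\frac{\ln^3n+\ln(1/\eta)}{np}} .
$$
This matches Theorem 7 up to an absolute constant whenever $\varepsilon n+\ln(1/\eta)\ge\ln^3n$. By Theorem 4, no unpenalized weight function attains this rate in all dimensions, even with infinite data.

2. The method (4) uses neither $p$ nor $\sigma$. It needs $\eta$, an upper bound on $\varepsilon$, and the value of $n$ up to an error of order $\ell$. In the replacement model, $n$ is the sample size.

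## 6 Conclusions and Future Works

L-statistic minimization satisfies an explicit oracle inequality without Assumption A. For k-means its worst-case rate is a cube root, and a penalty on small clusters recovers the optimal square root.

Our guarantees concern minimizers of the objectives, and we do not give an efficient algorithm for (4). The unpenalized problem is already NP-hard [14]. It remains open how far the term $\ln^3n$ can be reduced, and what the optimal rate is for PSA.

# Supplementary Material

Appendix A proves the upper bounds and Proposition 1. Appendix B proves Theorems 4 and 7.

## A Statistical Properties of the Proposed Method

For a finite measure $M$ on $\mathbb R^d$ of mass at least $z$, define
$$
\Lambda_S(M,z)=\min\Big\{\int\varphi\,d_S\,dM:\ 0\le\varphi\le1,\ \int\varphi\,dM=z\Big\}.
$$
The minimum is attained by keeping the smallest losses. It is nondecreasing in $z$ and nonincreasing in $M$. For a probability measure,
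$$
\Lambda_S(\mu,z)=\int_0^zQ_{\mu_S}(u)\,du=\int_0^\infty\big(z-F_{\mu_S}(r)\big)_+dr.\tag{7}
$$
Write $\Lambda_S(z)=\Lambda_S(\mu^*+N,z)$ and $\Lambda^*_S(z)=\Lambda_S(\mu^*,z)$. For $0<z\le1$,
$$
\Lambda_S(z)=z\,\Phi_{(1-\lambda)z}(\mu_S),\qquad\Lambda_{S_0}(z)\le\Lambda^*_{S_0}(z)\le z\sigma^2.\tag{8}
$$
Moreover,
$$
\Lambda_S(z)\le B\ \text{ and }\ \varepsilon(B)\le\varepsilon<z\quad\Longrightarrow\quad\Lambda^*_S(z-\varepsilon)\le\Lambda_S(z).\tag{9}
$$
Indeed, a function $\varphi$ attaining $\Lambda_S(z)$ has $\int\varphi\,dN\le\varepsilon$, and hence $\int\varphi\,d\mu^*\ge z-\varepsilon$.

### A.1 Resilience to Perturbations

The first lemma passes from trimmed errors to full errors.

**Lemma 8.** *Let $0\le t<s<1$ and $B\ge\sigma^2$. If $\Lambda^*_S(1-s)\le\Lambda^*_{S_0}(1-t)+B-\sigma^2$, then*
$$
\Phi(\mu^*_S)\le(1+2\kappa(s))^2B+(1-t/s)\sigma^2 .
$$

*Proof.* Assume that $\kappa=\kappa(s)$ is finite. Integrals over $\mathbb R^d$ are taken with respect to $\mu^*$. Let $1-\varphi$ attain $\Lambda^*_S(1-s)$. Then $\int\varphi=s$ and $\int(1-\varphi)d_S\le B$. By (2) and Minkowski's inequality,
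$$
\int(1-\varphi)h_S^2\le(\sigma+\sqrt B)^2\le4B,
$$
so $\int\varphi h_S^2\le4\kappa^2B$. By (2) and Cauchy–Schwarz,
$$
\int\varphi\,d_S\le\int\varphi\,d_0+4\kappa B+4\kappa^2B .
$$
Also $\int\varphi\,d_0\le\sigma^2-\Lambda^*_{S_0}(1-s)$. Adding the assumed bound on $\int(1-\varphi)d_S$ gives
$$
\Phi(\mu^*_S)\le(1+2\kappa)^2B+\int_{1-s}^{1-t}Q_{\mu^*_{S_0}}(u)\,du .
$$
The quantile function is nondecreasing. Its average over $[1-s,1-t]$ is therefore at most its average over $[1-s,1]$, which is at most $\sigma^2/s$. ∎

**Proof of Theorem 2.** Part (i) is the case $\tau=\tau'$, $w=1$ of part (ii), so we prove (ii).

By (8), $\Phi_\zeta(\mu_S)-\Phi_\zeta(\mu_{S_0})\ge-\sigma^2$ for all $\zeta\le1-\lambda$. By (3), the $\omega_W$-integral of this difference over the given interval is at most $\Delta+(1-w)\sigma^2=w(B-\sigma^2)$. So the difference is at most $B-\sigma^2$ at some $\zeta=(1-\lambda)(1-t)$ with $t\in[\tau,\tau']$. By (8),
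$$
\Lambda_S(1-t)\le\Lambda^*_{S_0}(1-t)+B-\sigma^2\le B .
$$
By (9), Lemma 8 applies with $s=t+\varepsilon$. Finally, $\kappa(s)\le\kappa(\tau'+\varepsilon)$ and $1-t/s\le\varepsilon/(\tau+\varepsilon)$. ∎

**Proof of Corollary 3.** Part (i) follows from Theorem 2 and (6) with $\tau=0$. For (ii), put $v=(\varepsilon/p)^{1/3}\le1/2$. Then $\tau+\varepsilon=pv^2$, so $\kappa=\kappa(\tau+\varepsilon)$ satisfies $\kappa^2\le4v^2/3$, and $\varepsilon/(\tau+\varepsilon)=v$. Hence $4\kappa+4\kappa^2+v\le9v$. ∎

**Proof of Proposition 1.** Let $f$ be the density and $v_d$ the volume of the unit ball. Choose $x$ with $f(x)>0$ and $f(x)\ge\max_{c\in S_0}f(c)$. Let $S$ consist of $k$ distinct points, so close to $x$ that $(1-\lambda)\sum_{s\in S}f(s)>\beta kf(x)$. As $r\to0$,
$$
F_{\mu_S}(r)\ge(1-\lambda)v_dr^{d/2}\Big(\sum_{s\in S}f(s)+o(1)\Big),\qquad F_{\mu^*_{S_0}}(r)\le v_dr^{d/2}\big(kf(x)+o(1)\big).
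$$
Thus $F_{\mu_S}(r)>\beta F_{\mu^*_{S_0}}(r)$ for small $r>0$, and Assumption A forces $\Phi(\mu^*_S)\le\sigma^2+\delta$. Letting all points of $S$ tend to $x$ gives $\sigma^2+\delta\ge\mathbb E\|X-x\|^2\ge\mathbb E\|X-\mathbb EX\|^2$. ∎

### A.2 Generalization

**Proof of Proposition 5.** By (7), for every $S$ the number $\Lambda_S(\hat\mu,\zeta)/(1-\lambda)$ lies between $\Lambda_S(1-\tau-u)$ and $\Lambda_S(1-\tau+u)$. Minimality and (8) give
$$
\Lambda_{\hat S}(1-\tau-u)\le\Lambda^*_{S_0}(1-\tau+u)\le\sigma^2 .
$$
Apply (9), and then Lemma 8 with $t=\tau-u$ and $B=\sigma^2$. ∎

For the rest of this subsection the hypotheses of Theorem 6 are in force. We put $\tau=\ell/n$ and $f_S=d_S-d_0$, and we write $\hat\mu^*$ for the empirical measure of $X_1,\dots,X_n$. Note that $|S_0|\le1/p\le n$. The symbol $\lesssim$ and the letters $C_1,C_2,C'$ stand for absolute constants that do not depend on $A$.

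We use four standard results.

- *Chernoff bounds.* Let $Z$ be a sum of independent $[0,1]$-valued variables. If $\mathbb EZ\le x$, then $\Pr\{Z\ge3x\}\le e^{-x}$ and $\Pr\{Z\ge2x\}\le e^{-x/3}$. If $\mathbb EZ\ge x$, then $\Pr\{Z\le x/2\}\le e^{-x/8}$.
- *Talagrand's inequality* [3]. Let $\mathcal F$ be a separable class containing $0$, with $|f|\le U$ and $\|f\|_{L_2(\mu^*)}\le v$ for all $f\in\mathcal F$. Let $Z=\sup_{f}\int f\,d(\mu^*-\hat\mu^*)$. With probability at least $1-e^{-x}$, we have $Z\lesssim\mathbb EZ+v\sqrt{x/n}+Ux/n$.
- *Symmetrization and Dudley's bound* [12, Chapters 4 and 5]. Let $\mathcal N(u)$ be the covering number of $\mathcal F$ in $L_2(\hat\mu^*)$, and let $R$ bound its radius there. Then $\mathbb EZ\lesssim\mathbb E\inf_{0<\alpha\le R}\big(\alpha+n^{-1/2}\int_\alpha^R\sqrt{\ln\mathcal N(u)}\,du\big)$.
- *Dual Sudakov inequality* ([16]; see [11, Chapter 3]). Let $y_1,\dots,y_n$ be vectors, $n\ge2$, and let $0<\gamma\le R$. The Euclidean ball of radius $R$ has a partition into at most $n^{C'R^2/\gamma^2}$ pieces such that $|\langle v-v',y_i\rangle|\le\gamma\|y_i\|$ for all $i$ whenever $v,v'$ lie in the same piece.

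The next lemma is the reason why $k$ does not appear in Theorem 6. At resolution $\gamma$ we pay only for the centers that have moved by more than $\gamma$, and these centers share one budget.

**Lemma 9.** *Fix $X_1,\dots,X_n$ and $0<\gamma\le D$. The nonempty finite sets $S$ with*
$$
\sum_{s\in S}d_0(s)\le D^2,\qquad\sum_{c\in S_0}d_S(c)\le D^2\tag{10}
$$
*can be divided into at most $n^{C'D^2/\gamma^2}$ classes such that any $S,S'$ in the same class satisfy*
$$
|d_S-d_{S'}|\le7\gamma\big(\sqrt{d_S}+\sqrt{d_{S'}}+\sqrt{d_0}\big)\quad\text{at every }X_i .
$$

*Proof.* For each $c\in S_0$ and each integer $j\ge1$, fix a dual Sudakov partition of the ball of radius $(j+1)\gamma$, with $y_i=X_i-c$. Give each $s\in S$ with $\|s-\pi(s)\|>\gamma$ a *label*. It consists of $c=\pi(s)$, the integer $j=\lfloor\|s-c\|/\gamma\rfloor$, and the piece containing $s-c$. There are at most $n^{C'j^2}$ labels with a given $j$. Put two sets in the same class if they have the same set of labels and the same set $J(S)=\{c\in S_0:d_S(c)>\gamma^2\}$.

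Let $T=\lfloor D^2/\gamma^2\rfloor$. By (10), $|J(S)|\le T$, and the labels of $S$ satisfy $\sum j^2\le T$. There are $2^T$ finite sequences of positive integers with sum at most $T$. So there are at most $(n+1)^T2^Tn^{C'T}$ classes, which is the stated bound after enlarging $C'$.

Now let $S,S'$ be in the same class. Let $x=X_i$, let $s\in S$ be nearest to $x$, and put $c=\pi(s)$ and $\rho=\|s-c\|$.

If $\rho\le\gamma$, then $c\notin J(S)=J(S')$, so $S'$ has a point within $2\gamma$ of $s$. Hence $d_{S'}(x)-d_S(x)\le2\gamma(\sqrt{d_S(x)}+\sqrt{d_{S'}(x)})$.

If $\rho>\gamma$, take $s'\in S'$ with the same label as $s$. Then $\|s'-c\|\le\rho+\gamma$, and
$$
d_{S'}(x)-d_S(x)\le2\langle x-c,s-s'\rangle+\|s'-c\|^2-\rho^2\le2\gamma\|x-c\|+3\gamma\rho .
$$
We have $\|x-c\|\le\sqrt{d_S(x)}+\rho$ and $\rho\le\sqrt{d_S(x)}+\sqrt{d_0(x)}$. So the right side is at most $7\gamma(\sqrt{d_S(x)}+\sqrt{d_0(x)})$. Exchanging $S$ and $S'$ completes the proof. ∎

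Call $V>0$ *admissible* if $\int\min\{d_0,V^2/\tau\}\,d\mu^*\le22V^2$. For such $V$, the set $G=\{d_0\le V^2/\tau\}$ satisfies
$$
\mu^*(G^c)\le22\tau,\qquad\int_Gd_0\,d\mu^*\le22V^2.\tag{11}
$$
For $q'\in[\tau,p]$, put $D^2=24V^2/q'$, so that $D\le5V/\sqrt\tau$. Define
$$
\mathcal C(V,q')=\Big\{S\in\mathcal S:\ \sum_{s\in S}d_0(s)\le D^2,\ \sum_{c\in S_0}p_c\,d_S(c)\le24V^2\Big\}.
$$
Every member satisfies (10), so it is within Hausdorff distance $D$ of $S_0$. Hence $h_S\le D$, and with (2),
$$
|\sqrt{d_S}-\sqrt{d_0}|\le D,\qquad|f_S|\le D(2\sqrt{d_0}+h_S),\qquad|f_S|1_G\le7DV/\sqrt\tau.\tag{12}
$$

**Lemma 10.** *Let $V$ be admissible and $q'\in[\tau,p]$. With probability at least $1-e^{-\ell}$,*
$$
Z:=\sup_{S\in\mathcal C(V,q')}\int_Gf_S\,d(\mu^*-\hat\mu^*)\lesssim DV\sqrt\tau .
$$

*Proof.* The class $\{f_S1_G\}$ contains $0$, and it is separable because $f_S$ is continuous in the centers. By (11) and (12), $\|f_S1_G\|_{L_2(\mu^*)}\le15DV$. Talagrand's inequality with $x=\ell$ gives $Z\lesssim\mathbb EZ+DV\sqrt\tau$ with the stated probability.

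To bound $\mathbb EZ$, let $\hat p_c=\hat\mu^*\{\pi=c\}$ and
$$
\hat V^2=\int_Gd_0\,d\hat\mu^*+24V^2\max_c\frac{\hat p_c}{p_c}.
$$
The maximum is always at most $n$, and it exceeds $2$ with probability at most $ne^{-np/3}\le1/n$. So $\mathbb E\hat V^2\lesssim V^2$.

In $L_2(\hat\mu^*)$, the functions $\sqrt{d_0}\,1_G$ and $h_S$ have norm at most $\hat V$. By (12), the class has radius at most $3D\hat V$. By (2), each class of Lemma 9 gives a subset of diameter at most $35\gamma\hat V$. Hence $\ln\mathcal N(u)\lesssim(D\hat V/u)^2\ln n$ for $u\le3D\hat V$. Dudley's bound with $\alpha=D\hat V/\sqrt n$ gives
$$
\mathbb EZ\lesssim DV\sqrt{\frac{\ln^3n}{n}}\le DV\sqrt\tau .\qquad∎
$$

**Proof of Theorem 6.** We will choose $A\ge5$, and then $C\ge\max\{80,4A^2\}$ large enough. Consider the grid $V^2\in\{j\sigma^2/n:1\le j\le3n\}$ and the following events.

- (a) $\sum_i\min\{\tau d_0(X_i)/\sigma^2,1\}\le3\ell$.
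- (b) For every $c\in S_0$, the cell of $c$ contains at least $np_c/2$ of the $X_i$.
- (c) Every grid value $V$ with $\sum_i\min\{\tau d_0(X_i)/V^2,1\}\le11\ell$ is admissible.
- (d) The bound of Lemma 10 holds for all admissible grid values $V$ and all $q'\in\{p\}\cup\{i/n:\ell\le i\le np\}$.

The sum in (a) has mean at most $\ell$. For inadmissible $V$, the sum in (c) has mean above $22\ell$. By the Chernoff bounds and Lemma 10, all four events hold except with probability $11n^2e^{-\ell}\le\eta$. They depend only on the clean sample, and the rest of the proof is deterministic.

*Step 1: comparison with the reference model.* By (a), all but at most $3\ell$ of the $X_i$ have $d_0\le\sigma^2/\tau$, and these have total loss at most $3n\sigma^2$. At least $n-4\ell\ge m$ of them are observed. Let $I_0$ consist of $m$ observations with the smallest values of $d_0$. Then
$$
L_0:=\frac1n\sum_{x\in I_0}d_0(x)\le3\sigma^2 .
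$$
By Assumption B, $I_0$ contains at most $\ell$ outliers, so it omits at most $10\ell$ of the $X_i$. By (b), the configuration $(S_0,I_0,\pi)$ has $n_{\min}\ge np/2-10\ell\ge np/4\ge A^2\ell$. It is therefore feasible in (4).

Let $(S,I,g)$ minimize (4), and put
$$
L=\frac1n\sum_{x\in I}\|x-g(x)\|^2,\qquad q=\frac{n_{\min}}n,\qquad a=A\sqrt{\tau/q},\qquad a_0=2A\sqrt{\tau/p}.
$$
Then $a,a_0\le1$ and $(1+a)L\le(1+a_0)L_0$. Hence
$$
L\le2L_0\le6\sigma^2,\qquad L-L_0\le(a_0-a/2)L_0.\tag{13}
$$
Since $\sum_Id_S\le nL$, Assumption B shows that $I$ also contains at most $\ell$ outliers and omits at most $10\ell$ of the $X_i$.

*Step 2: localization.* We have $|I\setminus I_0|\le11\ell\le nq/2$. So each $s\in S$ is assigned at least $nq/2$ points $x\in I\cap I_0$. Each such point satisfies $d_0(s)\le2\|x-s\|^2+2d_0(x)$. Summing and using (13) gives
$$
\sum_{s\in S}d_0(s)\le12L_0/q .
$$
Similarly, the cell of $c\in S_0$ contains at least $np_c/2-20\ell\ge np_c/4$ points $x\in I\cap I_0$. Each satisfies $d_S(c)\le2d_0(x)+2d_S(x)$, so
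$$
\sum_{c\in S_0}p_c\,d_S(c)\le24L_0 .
$$
Let $V^2$ be the least grid value that is at least $L_0$. Then $V^2\le\min\{3\sigma^2,L_0+\sigma^2/n\}$, and
$$
\sum_i\min\{\tau d_0(X_i)/V^2,1\}\le\tau nL_0/V^2+10\ell\le11\ell.\tag{14}
$$
By (c), $V$ is admissible. With $q'=\min\{p,q\}$ we have $S\in\mathcal C(V,q')$. Let $G$ and $D$ correspond to these values.

*Step 3: the excess error on $G$.* Let $K$ consist of the $X_i$ that lie in $G$, including any that were deleted. Then
$$
\sum_Kf_S=\sum_If_S+\sum_{K\setminus I}f_S-\sum_{I\setminus K}f_S .
$$
By the choice of $I_0$, the first sum is at most $n(L-L_0)$. The second has at most $10\ell$ terms, so by (12) it is at most $70nDV\sqrt\tau$.

By (14), at most $11\ell$ of the $X_i$ lie outside $G$, so $|I\setminus K|\le12\ell$. By (12), $-f_S\le D^2+2D\sqrt{d_S}$ everywhere. Cauchy–Schwarz and $L\le2V^2$ give
$$
-\sum_{I\setminus K}f_S\le12\ell D^2+2D\sqrt{12\ell\,nL}\le70nDV\sqrt\tau .
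$$
Together with (d), these bounds yield
$$
\int_Gf_S\,d\mu^*\le L-L_0+C_1V^2\sqrt{\tau/q'}.\tag{15}
$$

*Step 4: the excess error outside $G$.* By (2), $f_S\le h_S^2+2h_S\sqrt{d_0}$. By Step 2, $h_S^2\le72\sigma^2/p$ everywhere. So (11), Cauchy–Schwarz and $\tau\le p$ give
$$
\int_{G^c}f_S\,d\mu^*\le C_2\sigma^2\sqrt{\tau/p}.\tag{16}
$$

*Step 5: the penalty cancels the dependence on $q$.* Since $\tau\le q$ and $1/n\le\sqrt{\tau/p}$,
$$
V^2\sqrt{\tau/q'}\le V^2\sqrt{\tau/p}+V^2\sqrt{\tau/q}\le4\sigma^2\sqrt{\tau/p}+L_0\sqrt{\tau/q}.
$$
Combining this with (13), (15) and (16),
$$
\Phi(\mu^*_S)-\sigma^2\le(6A+4C_1+C_2)\,\sigma^2\sqrt{\tau/p}+(C_1-A/2)\,L_0\sqrt{\tau/q}.
$$
With $A=\max\{5,2C_1\}$, the last term is nonpositive. ∎

## B Lower Bounds

Both lower bounds use a distribution in which a light, distant atom decides between two clusterings.

**Lemma 11.** *Let $0<u\le1/16$, $1\le a\le\sqrt{1+u/4}$, $b=1/(2u)$, $t=pu^2$ and $z\ge4p$. Consider the measure*
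$$
P=p\,\delta_{-a}+(z-2p-t)\,\delta_0+p\,\delta_1+t\,\delta_b
$$
*on $\mathbb R$, and let $E=\min_{|S|\le2}\int d_S\,dP$. Then $E\le4p/3$. If $|S|\le2$ and the points $0$ and $1$ have a common nearest center in $S$, then*
$$
\int d_S\,dP\ge E+pu/3\ge(1+u/4)E .
$$
*In particular, the optimal cells are $\{-a,0\}$ and $\{1,b\}$.*

*Proof.* The model $\{0,1\}$ costs at most $pa^2+tb^2\le4p/3$.

The least cost of a partition is $\int x^2dP-\Gamma$, where $\Gamma$ is the sum over cells of the squared first moment divided by the mass. For the cuts between $0$ and $1$, between $-a$ and $0$, and between $1$ and $b$, we find respectively
$$
\Gamma_1=\frac{p^2a^2}{z-p-t}+\frac{p(1+u/2)^2}{1+u^2},\qquad\Gamma_2=pa^2+\frac{p^2(1+u/2)^2}{z-p},\qquad\Gamma_3=\frac{p^2(a-1)^2}{z-t}+\frac p4 .
$$
We have $\Gamma_3\le p\le\Gamma_2$, and the partition with one cell has $\Gamma\le\Gamma_2$. Since $p/(z-p)\le1/3$ and $u\le1/16$,
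$$
\Gamma_1-\Gamma_2\ge pu\left(\frac{1-3u/4}{1+u^2}-\frac14-\frac{1+u/4}{3}\right)\ge\frac{pu}3 .\qquad∎
$$

**Proof of Theorem 4.** Put $u=(\lambda/p)^{1/3}\le1/16$, $t=pu^2$ and $b=1/(2u)$. Then $\lambda=tu$ and $tb^2=p/4$. Let
$$
\alpha=\int_{1-t}^1W,\qquad\beta=\int_{1-t-p}^{1-t}W .
$$
If $\alpha$ is small, we show that the method overlooks a decisive atom. If $\alpha$ is large, we show that it spends a center on the outliers.

In both cases $\mu$ is finitely supported, and a minimizer exists. Indeed, the objective is continuous in the centers, and projecting them onto the convex hull of the support increases no loss.

*Case 1: $\alpha\le\beta u^2/8$.* Let $\mu^*=\nu=P$ be as in Lemma 11, with $z=1$ and $a^2=1+u/4$. The optimal model is $p$-balanced. It suffices to find a minimizer with error at least $E+pu/3$.

If $\beta=0$, then $\alpha=0$ and $\{-a,0\}$ has objective zero. Lemma 11 applies to this model, so we may assume $\beta>0$.

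Suppose that a minimizer $S$ has error below $E+pu/3$. Its cells are then $\{-a,0\}$ and $\{1,b\}$. Both have mass at least $p$, so each center is within $\sqrt{u/3}<0.15$ of the mean of its cell. These means lie in $[-0.34,0]$ and $[1,1.04]$. Since $b\ge8$, the atom $b$ has the largest loss and the atom $-a$ has the second largest.

Thus $\Phi_W(\mu_S)$ gives total weight $\alpha$ to $b$ and $\beta$ to $-a$. Let $\gamma$ and $\gamma'$ be the weights of $1$ and $0$. Monotonicity of $W$ gives $\gamma,\gamma'\ge\beta$, and so $\alpha\le u^2\gamma$. Minimizing over the center of each cell,
$$
\Phi_W(\mu_S)\ge a^2\frac{\beta\gamma'}{\beta+\gamma'}+(b-1)^2\frac{\alpha\gamma}{\alpha+\gamma}\ge a^2\frac{\beta\gamma'}{\beta+\gamma'}+\alpha(b^2-2b).
$$

Now let $S'=\{-a,y\}$ with $y=\beta/(\beta+\gamma')\le1/2$. By the rearrangement inequality, any ordering of the atoms gives an upper bound on $\Phi_W(\mu_{S'})$. Use the ordering of $S$ with the atoms $-a$ and $1$, which have equal mass, exchanged. This gives
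$$
\Phi_W(\mu_{S'})\le\gamma'y^2+\beta(1-y)^2+\alpha b^2=\frac{\beta\gamma'}{\beta+\gamma'}+\alpha b^2 .
$$
Therefore $\Phi_W(\mu_S)-\Phi_W(\mu_{S'})\ge u\beta/8-\alpha/u\ge0$, and $S'$ is also a minimizer. In $S'$ the points $0$ and $1$ share the center $y$, so Lemma 11 applies.

*Case 2: $\alpha>\beta u^2/8$.* Put $a=\sqrt u/8$, and take orthonormal vectors $e_0,\dots,e_J$ with $J\ge2/a^2$. Define
$$
(1-\lambda)\mu^*=(1-\lambda-p-t)\,\delta_0+p\,\delta_{ae_0}+\frac tJ\sum_{j=1}^J\delta_{be_j},\qquad\nu=\delta_{-be_0}.
$$
Call $(1-\lambda)\Phi(\mu^*_S)$ the cost of $S$. The model $\{0,ae_0\}$ costs $p/4$.

For $s\ne0$ we have $\|be_j-s\|^2\ge b^2(1-\langle e_j,s\rangle^2/\|s\|^2)$. By Bessel's inequality, the atoms $be_j$ with $j\ge1$ therefore contribute at least $tb^2(1-2/J)\ge(1-a^2)p/4$ to the cost of any two centers.

Suppose that $S$ costs less than $(1+a^2)p/4$. Then $d_S(0)+d_S(ae_0)<a^2/2$. So $0$ and $ae_0$ have no common nearest center, and both centers have norm at most $2a$. In particular, every optimal model is $p$-balanced.

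For such an $S$, the atoms of norm $b$ have losses at least $(b-2a)^2\ge b^2(1-u/4)$. Their total $\mu$-mass is $t+\lambda=t(1+u)$. By monotonicity of $W$,
$$
\Phi_W(\mu_S)\ge b^2(1-u/4)(1+u)\alpha\ge b^2\alpha(1+u/2).
$$
The model $\{0,-be_0\}$ has objective $b^2\alpha+a^2\beta<b^2\alpha(1+u/2)$. So $S$ is not a minimizer. Every minimizer thus costs at least $(1+u/64)p/4$, while the optimal cost is at most $p/4$. ∎

**Proof of Theorem 7.** We use the two-point method, as in [6, 10]. Put
$$
t=\max\Big\{\frac\varepsilon2,\ \frac{\ln(1/(4\eta))}{2n}\Big\},\qquad u=\sqrt{t/p}.
$$
Since $\ln(1/(4\eta))\ge\frac13\ln(1/\eta)$, we have $\xi/8\le t\le\xi/2$. Hence $u\le1/16$ and $u/4\ge\frac1{12}\sqrt{\xi/p}$.

Let $P_+$ be the measure of Lemma 11 with $a=1$ and $z=1-(k-2)p\ge4p$. Let $P_-$ be its reflection about $0$. Define
$$
\mu^*_\pm=P_\pm+p\sum_{j=1}^{k-2}\delta_{jT}.
$$
For large $T$, a model with error at most $2p$ has a center within $\sqrt2$ of each $jT$, and none of these centers is nearest to an atom of $P_\pm$. At most two centers remain for $P_\pm$. So both distributions have optimal error $E$, and their optimal models are $p$-balanced.

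With two centers, the point $0$ shares a nearest center with $1$ or with $-1$. By Lemma 11, no model has error below $(1+u/4)E$ under both $\mu^*_+$ and $\mu^*_-$.

Couple the two samples so that they differ only in the sign of the draws at $\pm b$, and give the learner the same internal randomness in both. If there are at most $\varepsilon n$ such draws, the adversary replaces them by $0$, and the learner sees identical data. When $t=\varepsilon/2$, this has probability at least $1/2\ge4\eta$ by Markov's inequality. Otherwise it has probability at least $(1-t)^n\ge e^{-2tn}=4\eta$. Under one of the two distributions, the learner therefore has error at least $(1+u/4)E$ with probability at least $2\eta$. ∎
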